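# Can Self-Reported Confidence Be Trusted? A Square-Root Law for Strategyproof Federated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated distillation, a server merges client predictions on a public dataset into one teacher. Under class mismatch it must decide whose prediction to use at each point, and recent methods decide from confidence scores that the clients report themselves. We ask how good the teacher can be if no client may gain by misreporting. In our model there are no payments, any confidences and predictions can be reported, and each client wants the teacher to fit its own data.

Suppose there are $M\ge3$ clients, their pooled data have Bayes error at most $\eta$, and the public set is large and representative. With honest clients, density weighting has error $O(\eta)$. We prove that for two classes the best strategyproof rule, allowed to randomize and abstain, has worst-case error $\Theta(\min\{1,\sqrt{M\eta}\})$. For cross-entropy and any fixed number of classes, the same law holds up to a logarithmic factor. If $\eta>0$ is fixed and $M\to\infty$, no strategyproof rule is asymptotically better in the worst case than the uniform teacher.

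The lower bounds follow from a structure theorem for bounded measurable strategyproof rules: at almost every profile, a lie costs a client no more than it would if all clients had its data and told the same lie.

## 1 Introduction

Federated Distillation (FD) lets clients with different models learn together by exchanging predictions on shared unlabeled data [Li and Wang, 2019; Lin et al., 2020]. The server combines the predictions into a teacher, and every client then trains on that teacher.

Under heterogeneity, most clients know little about any given public point. Kovalchuk et al. [2025] therefore ask whom the server should trust. Their Uncertainty-Weighted Averaging (UWA) weights each client by a density that the client fits to its own data, and their convergence analysis bounds the students' error floor in terms of the teacher's error. With exact input densities, weights of this form recover the Bayes predictor of the pooled data.

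However, the server cannot check a reported density. Each client cares about the loss on its own distribution, while the server cares about the average. A client can thus use its confidence report to pull the common teacher toward its own data. Better uncertainty estimation does not remove this problem, which is present even when every client knows its distribution exactly.

We determine what it costs to remove the incentive, in a model with one broadcast teacher, unrestricted reports and no payments. Write $M$ for the number of clients and $\eta$ for a bound on the pooled Bayes error. The lower bounds assume $M\ge3$ and at least $4M/\eta$ public points. Our contributions are as follows.

1. We show that, at almost every profile, the influence of one client on a bounded measurable strategyproof rule is dominated by the influence of a unanimous federation. See Section 4.1.
2. We give a strategyproof rule with error $O(\sqrt{M\eta})$ for two classes, provided that the public set is representative and the teacher may abstain. For any fixed number of classes it has a cross-entropy guarantee of the same order, up to a logarithm. See Sections 3.2 and 4.2.
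3. We prove that every bounded measurable strategyproof rule has worst-case loss $\Omega(\min\{1,\sqrt{M\eta}\})$. For fixed $\eta$ and a fixed number of classes, the best such loss tends to that of uniform guessing as $M\to\infty$. See Section 4.3.

## 2 Related Work

The paper connects aggregation in FD with mechanism design without money.

**Federated Distillation.** Weighting source predictors by their input densities goes back to Mansour et al. [2008]. Jang et al. [2025] estimate these weights with discriminators, and Kovalchuk et al. [2025] use densities of logits. Shao et al. [2024] let a client share a prediction only when its density-ratio estimate exceeds a threshold, which our rule resembles. These methods take the reported scores at face value. Roux et al. [2025] study a Byzantine minority, whereas all our clients are self-interested. Witt et al. [2026] obtain truthful predictions through payments.

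**Strategyproof Learning.** The closest earlier work is that of Dekel et al. [2010] and Meir et al. [2012], where agents misreport labels to influence a common predictor. Meir et al. obtain constant-factor approximations when the agents share their inputs. They also obtain impossibility results by embedding voting problems in restricted hypothesis classes. Our teacher is unrestricted, so no hypothesis class couples the points. The difficulty comes from the private weight that each client gives to each point, and we obtain matching rates in $M$ and $\eta$.

**Mechanisms Without Money.** Gibbard [1977] characterized randomized strategyproof rules that use only rankings. For rules that use cardinal utilities, Hylland [1980] showed that unanimity forces random dictatorship. Barberà et al. [1998] showed that twice continuously differentiable rules are mixtures of rules controlled by a single agent. Neither hypothesis is available here, and our own rule satisfies neither. Like Barberà et al., we differentiate the incentive constraints twice, but we do so in the sense of distributions. To our knowledge, the resulting comparison with the unanimous federation is new.

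We also use the standard convexity of truthful utilities [Rochet, 1987]. Our rule combines issue-by-issue voting [Barberà et al., 1991] with the idea of discarding resources in place of charging money [Cole et al., 2013].

## 3 Setting and Method

There are $M$ clients, $C\ge2$ classes and a public set $\mathcal X$ of $N$ points. Let $\Delta$ be the set of distributions on $\mathcal X\times[C]$. The *type* of client $i$ is
$$P_i(x,y)=P_i(x)\,q_i(y\mid x)\in\Delta .$$
Here $q_i$ is its prediction, and $P_i(x)$ is its normalized confidence, the share of its data represented by $x$. For a profile $\mathbf P=(P_1,\dots,P_M)$, the pooled distribution is $\bar P=\frac1M\sum_iP_i$. Its Bayes error is $1-\sum_x\max_y\bar P(x,y)$. We write $P(x,\neg y)=P(x)-P(x,y)$, and all logarithms are natural.

A teacher consists of numbers $p(y\mid x)\ge0$ with $\sum_yp(y\mid x)\le1$. Any missing mass is abstention. We consider two losses, and write $\ell_0$ for the loss of the uniform teacher:

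- the *error* $1-p(y\mid x)$, with $\ell_0=1-1/C$;
- the *cross-entropy* $-\log p(y\mid x)$, with $\ell_0=\log C$.

### 3.1 Strategyproof aggregation

An aggregation rule maps the reported profile to a possibly random teacher. Let $\ell(\mathbf P)$ be the vector of its expected losses, indexed by the pairs $(x,y)$. A client of type $P$ suffers $\langle P,\ell(\mathbf P)\rangle$.

Throughout, rules are required to have $\ell$ Borel measurable and bounded. For cross-entropy, boundedness holds if the probabilities are bounded away from zero. No constant in our results depends on the bound.

**Definition 3.1.** A rule is *strategyproof* if for every client $i$, all $P,Q\in\Delta$ and all reports $P_{-i}$ of the other clients,
$$\langle P,\ell(P,P_{-i})\rangle\le\langle P,\ell(Q,P_{-i})\rangle .$$

We evaluate rules only on federations whose labels nearly agree and whose public set is representative. Fix a tolerance $\gamma\in(0,1]$. All results hold for every such $\gamma$, however small.

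**Definition 3.2.** For $\eta\in(0,1]$, let $\mathcal F_\eta$ be the set of profiles for which $\bar P$ has Bayes error at most $\eta$ and $|N\bar P(x)-1|\le\gamma$ for all $x$. The *risk* of a rule is
$$\mathcal L=\sup_{\mathbf P\in\mathcal F_\eta}\langle\bar P,\ell(\mathbf P)\rangle .$$
We write $\mathcal L^*$ for the infimum of the risk over strategyproof rules.

The honest benchmark is exact density weighting:
$$p^*(y\mid x)=\sum_i\frac{P_i(x)}{\sum_jP_j(x)}\,q_i(y\mid x)=\bar P(y\mid x).$$
On $\mathcal F_\eta$ its error is at most $2\eta$, and by Fano's inequality its cross-entropy is at most $\eta\log(eC/\eta)$. Neither bound depends on $M$.

This rule is not strategyproof. Take two points and two clients who hold different classes, with confidences $(0.9,0.1)$ and $(0.1,0.9)$. By reporting $(0.75,0.25)$, the first client lowers its cross-entropy from about $0.325$ to about $0.265$.

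### 3.2 PPA: Posted-Price Aggregation

Our rule lets any client claim a label at any point. A claim improves that label, worsens the other labels at the same point, and adds a small fixed price to every loss.

**Algorithm 1 (Posted-Price Aggregation).** The parameters are $a,b,\sigma,\theta>0$.

1. Client $i$ claims every pair $(x,y)$ with $aP_i(x,y)-bP_i(x,\neg y)>\theta/N$.
2. The server forms the set $\mathcal A$ of pairs claimed by at least one client. Let $j_x$ be the number of labels claimed at $x$.
3. The server broadcasts the teacher whose losses are
$$\ell(x,y)=\sigma+a-(a+b)\mathbf 1[(x,y)\in\mathcal A]+b\,j_x+\theta|\mathcal A|/N. \tag{1}$$

For the error with $C=2$, we take $\theta<1/4$, $a=b=\frac12-2\theta$ and $\sigma=2\theta$. The teacher is $p=1-\ell$. For cross-entropy, we take $\theta\le1/2$, $a=\log C$, $b=\log(1/\theta)$ and $\sigma=\theta$. The teacher is $p=e^{-\ell}$.

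## 4 Theoretical Analysis

We first state the structure theorem, and then the upper and lower bounds on the risk.

### 4.1 The influence of a single client

Define the *unanimous value* of a rule by
$$V(P)=\langle P,\ell(P,\dots,P)\rangle .$$
"Almost every" refers to Lebesgue measure on products of simplices.

**Theorem 4.1 (Unanimous domination).** *Consider a strategyproof rule and a client $i$. For almost every $P_{-i}$, the function*
$$P\mapsto\langle P,\ell(P,P_{-i})\rangle-V(P)$$
*is convex on $\Delta$. Consequently, for almost every $(Q,P_{-i})$ and every $P$,*
$$\big\langle P,\ \ell(Q,P_{-i})-\ell(P,P_{-i})\big\rangle\ \le\ \big\langle P,\ \ell(Q,\dots,Q)-\ell(P,\dots,P)\big\rangle. \tag{2}$$

Strategyproofness says that the left side of (2) is nonnegative. The theorem bounds it from above by a quantity that does not involve the other clients. In particular, a rule cannot add a penalty for a report that looks implausible next to the other reports.

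The proof uses no property of FD. It applies to any bounded measurable mechanism with a common outcome and linear losses, when the types range over a simplex.

### 4.2 Upper bound

**Theorem 4.2 (Risk of PPA).** *With the parameters of Section 3.2, PPA always outputs a valid teacher and is strategyproof. For all $M$ and $N$:*

*(a) For the error with $C=2$, if $M\eta<1$ and $\theta=\sqrt{M\eta}/4$, then $\mathcal L\le4\sqrt{M\eta}$.*

*(b) For cross-entropy, if $\lambda:=M\eta\log C\le1/10$ and $\theta=\sqrt{\lambda\log(1/\lambda)}$, then $\mathcal L\le5\sqrt{\lambda\log(1/\lambda)}$. In this case randomization can replace abstention.*

### 4.3 Lower bounds

In this subsection we assume $M\ge3$ and $N\ge4M/\eta$. Both theorems hold for both losses and every $C\ge2$.

**Theorem 4.3 (Square-root lower bound).** *Every strategyproof rule has*
$$\mathcal L\ge\tfrac1{576}\min\{1,\sqrt{M\eta}\}.$$

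**Theorem 4.4 (Many clients).** *Let $D,r\ge1$ be integers with $M\ge2r\lceil2r/\eta\rceil^D$. Every strategyproof rule has*
$$\mathcal L\ge\frac D{D+1}\Big(1-\frac1r\Big)\Big(\ell_0-\sqrt{C/r}\Big).$$

**Corollary 4.5 (The cost of strategyproofness).** *Assume $M\ge3$ and $N\ge4M/\eta$. Limits are taken along sequences $(M,\eta,N)$ with $C$ fixed.*

*(a) For the error with $C=2$, $\mathcal L^*=\Theta(\min\{1,\sqrt{M\eta}\})$, with absolute constants.*

*(b) For cross-entropy, $\mathcal L^*\to0$ if and only if $M\eta\to0$.*

*(c) For both losses, if $M\eta^D\to\infty$ for an integer $D\ge1$, then $\liminf\mathcal L^*\ge\frac D{D+1}\ell_0$. In particular, $\mathcal L^*\to\ell_0$ when $\eta$ is fixed and $M\to\infty$.*

**Proof sketch (unanimous domination).** The Jacobian of $\ell$ in any one client's report is symmetric and negative semidefinite, and it annihilates that report. Comparing mixed derivatives shows that client $i$'s Jacobian does not change when the other reports move straight toward $P_i$. In the limit the federation is unanimous. Its Jacobian is then the sum of all the individual ones, so it dominates that of client $i$.

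**Proof sketch (lower bounds).** A rule with small risk must serve a unanimous federation well even when the common report is spread thinly. By (2), a client who knows a region well then loses little by giving such a thin report. But after doing so it cannot be told apart from another client whose thin report on that region is wrong. The wrong report adds very little to the pooled Bayes error.

**On the factor $M$.** The two bounds reflect the same tradeoff. At price $\theta$, the correct claims cost about $\theta$ in total. One client can make a wrong claim with pooled mass of order $\theta/(MN)$, so wrong claims can reach a fraction of order $M\eta/\theta$ of the points. The lower bound shows that quotas, comparisons between confidences and randomization cannot improve the order of this balance.

**Regarding multi-round protocols.** Suppose a protocol with any number of rounds gives each client a dominant strategy that depends only on its type. Running these strategies defines a strategyproof rule. The lower bounds therefore apply to the final teacher of the protocol whenever its expected losses are bounded and measurable.

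Complete proofs are in Appendix A.

## 5 Limitations

The lower bounds concern exact strategyproofness in the worst case. They do not cover approximate or Bayesian incentives, payments, or a separate teacher for each client.

They also use the freedom to report any distribution. The hard federations in Theorem 4.4 are arbitrarily close to federations with one class per client. However, clients with the same class have different input distributions, so we do not claim the bounds under pure label shift or verified class lists.

We treat types as exactly known to their owners and report no experiments. Three quantitative questions remain open:

- the logarithmic gap for cross-entropy;
- a matching upper bound for the error when $C\ge3$;
- whether $M\eta\to\infty$ already forces $\mathcal L^*\to\ell_0$, where we prove $\liminf\mathcal L^*\ge\ell_0/2$.

## 6 Conclusion

With honest reports, confidence weighting gives a good teacher whenever the pooled Bayes error $\eta$ is small, for any number of clients. In our model, requiring honesty to be a dominant strategy replaces $\eta$ by $\sqrt{M\eta}$. This is tight up to constants for binary error, and up to a logarithm for cross-entropy with a fixed number of classes. A fixed price for each claim attains the rate. Federations with many more than $1/\eta$ clients need a resource outside the model, such as verification or payments, or a weaker incentive guarantee.

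# Supplementary Material

## A Theoretical Analysis (Lemmas and Proofs)

### A.1 Notation

| Symbol | Meaning |
|---|---|
| $M,N,C$ | numbers of clients, public points and classes |
| $\ell(\mathbf P)$ | expected loss vector of the rule |
| $\Lambda$ | upper bound on the entries of $\ell$ |
| $\mathcal L$ | risk of the rule under consideration |
| $V(P)$ | unanimous value |
| $H(\phi)$ | least expected loss at a point with label distribution $\phi$ |

For the error, $H(\phi)=1-\max_y\phi(y)$. For cross-entropy, $H$ is the Shannon entropy. In both cases $H(\phi)\ge1/2$ when $\phi$ is uniform on two labels.

A nonzero nonnegative vector used as a report stands for its normalization. Definition 3.1 and the definition of $V$ then extend to such vectors.

### A.2 Elementary consequences of strategyproofness

**Lemma A.1.** *For a strategyproof rule:*

*(a) Replacing the reports of any set of clients by $P$ does not increase $\langle P,\ell\rangle$.*

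*(b) $V(P)=\min_{\mathbf Q}\langle P,\ell(\mathbf Q)\rangle$. Hence $V$ is nonnegative, concave, Lipschitz, positively homogeneous and nondecreasing in each coordinate. The vector $\ell(P,\dots,P)$ is a supergradient of $V$ at $P$.*

*(c) If $P\in\Delta$ has a uniform marginal on $\mathcal X$ and one label per point, then $V(P)\le\mathcal L$.*

*Proof.* For (a), replace the reports one at a time and apply Definition 3.1 at each step. Taking the set of all clients gives the formula in (b). The listed properties hold for any minimum of linear forms with coefficients in $[0,\Lambda]$. For (c), the profile $(P,\dots,P)$ belongs to $\mathcal F_\eta$. ∎

### A.3 Proof of Theorem 4.1

Take $i=1$. Let $\Omega$ be the open cone of strictly positive vectors indexed by $\mathcal X\times[C]$. We work with distributions on $\Omega^M$. The letters $u,v,w$ denote coordinates, and $\partial_{j,u}$ is the derivative with respect to $P_j(u)$.

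**Step 1: first-order identities.** Let
$$W_j(\mathbf P)=\langle P_j,\ell(\mathbf P)\rangle=\min_Q\langle P_j,\ell(Q,P_{-j})\rangle .$$
For each $P_{-j}$, this function is concave and Lipschitz in $P_j$, with supergradient $\ell(\mathbf P)$. By Fubini's theorem, $\partial_{j,u}W_j=\ell_u$ as distributions on $\Omega^M$.

The matrix $J_j=(\partial_{j,v}\ell_u)_{u,v}$ is therefore the Hessian of $W_j$ in $P_j$. Thus
$$\partial_{j,v}\ell_u=\partial_{j,u}\ell_v,\qquad J_j\preceq0. \tag{3}$$
The inequality means that $\xi^\top J_j\xi$ is a nonpositive distribution for every constant vector $\xi$.

Applying the product rule to $W_1=\sum_wP_1(w)\ell_w$ and using $\partial_{1,v}W_1=\ell_v$ gives
$$\sum_wP_1(w)\,\partial_{1,v}\ell_w=0. \tag{4}$$

**Step 2: invariance of $J_1$.** Let $j\ne1$. Distributional derivatives commute, and multiplication by $P_1(w)$ commutes with $\partial_{j,u}$. By (3) for client $j$ and then (4),
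$$\sum_wP_1(w)\,\partial_{j,w}\partial_{1,v}\ell_u
=\sum_wP_1(w)\,\partial_{1,v}\partial_{j,u}\ell_w
=\partial_{j,u}\sum_wP_1(w)\,\partial_{1,v}\ell_w=0 .$$
So $ZJ_1=0$, where $Z=\sum_{j\ne1}\sum_wP_1(w)\partial_{j,w}$.

The vector field $Z$ is divergence-free and generates the linear maps
$$\Sigma_s(\mathbf P)=(P_1,\ P_2+sP_1,\ \dots,\ P_M+sP_1).$$
These have determinant one and send $\Omega^M$ into itself for $s\ge0$.

Let $\varphi$ be a test function on $\Omega^M$. For $s\ge0$, the function $\varphi_s=\varphi\circ\Sigma_{-s}$ is again a test function on $\Omega^M$, and
$$\frac d{ds}J_1[\varphi_s]=-J_1[Z\varphi_s]=(ZJ_1)[\varphi_s]=0.$$
Hence $J_1\circ\Sigma_s=J_1$. The chain rule and (3) now give
$$\nabla_1(\ell\circ\Sigma_s)=J_1\circ\Sigma_s+s\sum_{j\ne1}J_j\circ\Sigma_s\ \preceq\ J_1\qquad(s\ge0). \tag{5}$$

**Step 3: the unanimous limit.** Fix $\mathbf P\in\Omega^M$ and $s>0$. In the profile $\Sigma_s\mathbf P$, client $j\ne1$ reports a multiple of $R_j=P_1+P_j/s$.

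Start from $(P_1,\dots,P_1)$ and switch these clients to $R_j$ one at a time. By strategyproofness, switch $j$ does not increase $\langle R_j,\ell\rangle$. It therefore increases $\langle P_1,\ell\rangle$ by at most $\Lambda\|P_j\|_1/s$. Thus
$$\langle P_1,\ell(\Sigma_s\mathbf P)\rangle\le V(P_1)+\frac\Lambda s\sum_{j\ne1}\|P_j\|_1 .$$
By Lemma A.1(b), we also have $\langle Q,\ell(\Sigma_s\mathbf P)\rangle\ge V(Q)$ for every $Q$.

It follows that every limit point of $\ell(\Sigma_s\mathbf P)$ as $s\to\infty$ is a supergradient of $V$ at $P_1$. Since $V$ is differentiable almost everywhere, $\ell\circ\Sigma_s\to\nabla V(P_1)$ almost everywhere. The convergence is bounded, so it also holds in distributions. Passing to the limit in (5) yields $\nabla^2V(P_1)\preceq J_1$, that is,
$$\nabla_1^2\big(W_1(\mathbf P)-V(P_1)\big)\succeq0. \tag{6}$$

**Step 4: conclusion.** Test (6) against products of nonnegative test functions of $P_1$ and of $P_{-1}$. Use a countable dense family of directions $\xi$ and of test functions of $P_1$. This shows that for almost every $P_{-1}$, the function $\psi=W_1(\cdot,P_{-1})-V$ has a positive semidefinite distributional Hessian on $\Omega$. Being Lipschitz, $\psi$ is convex on the closure of $\Omega$.

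Fix such a $P_{-1}$, and let $V$ be differentiable at $Q\in\Omega$. The function $-V=\psi-W_1(\cdot,P_{-1})$ is a sum of two convex functions, so both summands are differentiable at $Q$. The known supergradients are then gradients, and
$$\nabla\psi(Q)=\ell(Q,P_{-1})-\ell(Q,\dots,Q).$$
Convexity and homogeneity give $\psi(P)\ge\langle P,\nabla\psi(Q)\rangle$ for all $P$. This is (2).

The exceptional sets are invariant under rescaling each report, so they are also null on the product of simplices. ∎

### A.4 Proof of Theorem 4.2

**Validity.** Consider the error with $C=2$. Without the price term, the two losses at a point are $(\frac12,\frac12)$ if $j_x\in\{0,2\}$. If $j_x=1$, they are $2\theta$ and $1-2\theta$. The price term lies in $[0,2\theta]$. Hence $p=1-\ell$ is nonnegative and sums to at most one.

For cross-entropy, $\sum_ye^{-\ell(x,y)}\le1$ if $j_x=0$. If $j=j_x\ge1$, then $\theta\le1/2$ gives
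$$\sum_ye^{-\ell(x,y)}\le e^{-\theta}(j\theta^{j-1}+\theta^j)\le e^{-\theta}(1+\theta)\le1 .$$

To remove abstention at a point where the sum is below one, take the line through $-\ell(x,\cdot)$ in direction $(1,-1,0,\dots,0)$. It meets $\{z:\sum_ye^{z_y}=1\}$ on both sides. Randomizing between the two intersections gives a proper teacher with the same expected losses.

**Strategyproofness.** Let $\pi_{x,y}$ be the vector with $-a$ at $(x,y)$, $b$ at each $(x,y')$ with $y'\ne y$, and zero elsewhere, plus $\theta/N$ in every coordinate. Then (1) reads
$$\ell=(\sigma+a)\mathbf 1+\sum_{(x,y)\in\mathcal A}\pi_{x,y}.$$
A client reporting $P$ claims $(x,y)$ exactly when $\langle P,\pi_{x,y}\rangle<0$.

A client cannot affect the pairs claimed by others. Among the remaining pairs, a truthful report adds exactly those that lower its loss. No other report does better.

**Risk.** Let $\mathbf P\in\mathcal F_\eta$, and let $y^*(x)$ be a Bayes label for $\bar P$. If $(x,y^*(x))$ is unclaimed, then averaging over the clients gives $\langle\bar P,\pi_{x,y^*(x)}\rangle\ge0$. The claimed Bayes pairs therefore contribute at most
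$$\sum_x\langle\bar P,\pi_{x,y^*(x)}\rangle\le-a+(a+b)\eta+\theta .$$

A claimed pair with $y\ne y^*(x)$ has $\bar P(x,y)>\theta/(aMN)$. There are at most $aMN\eta/\theta$ such pairs. Each contributes at most $(2b+\theta)/N$, because $\bar P(x)\le2/N$. Hence
$$\mathcal L\le\sigma+\theta+(a+b)\eta+(2b+\theta)\frac{aM\eta}\theta. \tag{7}$$

In case (a), the right side is at most $3\theta+\eta+M\eta/(2\theta)\le4\sqrt{M\eta}$.

In case (b), we have $\sqrt\lambda\le\theta\le1/2$. Thus $\theta\le\min\{a,b\}$ and $b\le\frac12\log(1/\lambda)$. The right side of (7) is at most $2\theta+5b\lambda/\theta\le5\theta$. ∎

### A.5 Removing the null sets

The lower bounds use specific profiles, at which (2) could fail. The next lemma passes to a limit of perturbed rules for which it holds everywhere. It also allows groups of clients to act together.

**Lemma A.2.** *Consider a strategyproof rule with risk $\mathcal L$ and unanimous value $V$. Partition the clients into groups, and consider profiles in which all members of a group give the same report. There are nonnegative vectors $\tilde\ell(\mathbf P)$ for these profiles, and $g(Q)$ for $Q\in\Delta$, with the following properties.*

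1. *$\sum_y\phi(y)\,\tilde\ell(\mathbf P)(x,y)\ge H(\phi)$ for every $x$ and every label distribution $\phi$. Also, $\tilde\ell$ is unchanged when two groups of equal size exchange reports.*
2. *$\langle\bar P,\tilde\ell(\mathbf P)\rangle\le\mathcal L$ whenever $\bar P$ has a uniform marginal and Bayes error strictly below $\eta$.*
3. *$\langle P,g(Q)\rangle\ge V(P)$ for all $P,Q$, with equality if $P=Q$.*
4. *For every group $G$, all $P,Q$ and all reports $P_{-G}$ of the other groups,*
$$\langle P,\tilde\ell(Q,P_{-G})\rangle\le\langle P,\tilde\ell(P,P_{-G})\rangle+\langle P,g(Q)\rangle-V(P). \tag{8}$$

*Proof.* First apply the rule after a uniformly random permutation of the clients. This preserves strategyproofness and $V$, does not increase the risk, and makes $\ell$ symmetric. By Lemma A.1(a), treating each group as one client gives a strategyproof rule with the same $V$. Theorem 4.1 applies to that rule.

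For $\delta\in(0,1)$, perturb a report $P$ to $P^\delta=(1-\delta)P+\delta R$, where $R$ is uniform on $\Delta$ and independent across groups. Define
$$\ell^\delta(\mathbf P)=\mathbb E\,\ell(\mathbf P^\delta),\qquad g^\delta(Q)=\mathbb E\,\ell(Q^\delta,\dots,Q^\delta).$$

Property 1 holds for $\ell^\delta$. For a fixed profile as in property 2, all perturbed profiles lie in $\mathcal F_\eta$ once $\delta$ is small. Here we use $\gamma>0$. The perturbed reports have a joint density, so (2) holds for them almost surely. Together with Lemma A.1(b), these facts give properties 2–4 with additive errors $O(\Lambda\delta)$.

All entries lie in $[0,\Lambda]$. By compactness in the product topology, $(\ell^\delta,g^\delta)$ has a cluster point $(\tilde\ell,g)$ as $\delta\to0$. Each required relation is closed and involves finitely many values, so it holds exactly at the cluster point. ∎

### A.6 Proof of Theorem 4.3

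Apply Lemma A.2 with one client per group. Set
$$K=\max\{4,\lceil(M\eta)^{-1/2}\rceil\},\qquad m=\lfloor N/(3K)\rfloor .$$
Then $K\le4\max\{1,(M\eta)^{-1/2}\}$. The assumptions imply $N\ge M$ and $N\ge3K$, so $m\ge N/(6K)$.

Choose disjoint blocks $B_1,\dots,B_K$ of $m$ points each. The set $B_0$ of remaining points has size at least $2N/3$.

**Step 1: a thin report that a unanimous federation can afford.** For a labeling $Y:\mathcal X\to\{1,2\}$, let $\beta_k^Y$ put mass $1/N$ on $(x,Y(x))$ for each $x\in B_k$. Define
$$T_k^Y=\beta_0^Y+\dots+\beta_k^Y,\qquad Q_k^Y=T_{k-1}^Y+\beta_k^Y/K .$$
We drop the superscript for the rest of this step. Property 3 and the monotonicity of $V$ give
$$V(T_{k-1})\le\langle T_{k-1},g(Q_k)\rangle
=V(Q_k)-\tfrac1K\langle\beta_k,g(Q_k)\rangle
\le V(T_k)-\tfrac1K\langle\beta_k,g(Q_k)\rangle .$$
Sum over $k$ and use $V(T_K)\le\mathcal L$ from Lemma A.1(c). This yields
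$$\frac1K\sum_{k=1}^K\langle\beta_k,g(Q_k)\rangle\le\mathcal L .$$
The same chain shows that $\langle T_{k-1},g(Q_k)\rangle\le V(T_K)\le\mathcal L$ for each $k$.

Now let $Y$ be uniformly random. There is a deterministic $k\in[K]$ such that
$$\mathbb E\,\langle T_k^Y,g(Q_k^Y)\rangle\le2\mathcal L. \tag{9}$$

**Step 2: the federation.** Let $Y'$ be an independent uniform labeling. The type of client $M$ is the normalization of $T_{k-1}^Y+\beta_k^{Y'}/K$. Its marginal is at most $3/(2N)$ everywhere and at most $3/(2NK)$ on $B_k$.

The other clients label by $Y$. They share the residual mass
$$\nu(x)=\frac MN-P_M(x)\in\Big[\frac M{2N},\frac MN\Big],$$
whose total is $M-1$.

Split $B_k$ into as few sets $E_1,\dots,E_t$ as possible, each with at most $\lfloor N/M\rfloor$ points. Then $\nu(E_i)\le1$. Since $K\ge4$ and $M\ge3$,
$$t\le\lceil2Mm/N\rceil\le\lceil M/6\rceil\le2M/3-1\le\nu(B_0).$$
Give client $i\le t$ all the mass of $\nu$ on $E_i$, and fill it up to total mass one from $B_0$. Divide what remains of $\nu$ equally among clients $t+1,\dots,M-1$. None of these marginals depends on the labelings.

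The pooled marginal is uniform. The classifier $Y$ can err only on the mass of client $M$ in $B_k$, so the Bayes error is at most
$$\frac1M\cdot\frac{3m}{2NK}\le\frac1{2MK^2}<\eta .$$
By property 2,
$$\sum_{i\le t}\langle P_i,\tilde\ell(\mathbf P)\rangle\le M\mathcal L. \tag{10}$$

**Step 3: imitating client $M$ is cheap.** For $i\le t$, obtain $Y^i$ from $Y$ by independently resampling the labels on $B_k\setminus E_i$. Let $Q^i$ be the normalization of $Q_k^{Y^i}$.

The type $P_i$ depends only on the labels in $B_0\cup E_i$. So $(P_i,Y^i)$ has the same law as $(P_i,Y)$. Also, $\sum_{i\le t}P_i\le MT_k^Y$ in every coordinate. Since $g\ge0$, (9) gives
$$\sum_{i\le t}\mathbb E\,\langle P_i,g(Q^i)\rangle\le2M\mathcal L .$$
Combine this with (8), (10) and $V\ge0$ to obtain
$$\sum_{i\le t}\mathbb E\,\langle P_i,\tilde\ell(Q^i,P_{-i})\rangle\le3M\mathcal L. \tag{11}$$

**Step 4: the imitator cannot be identified.** Fix $i\le t$, and condition on the labels of $Y$ outside $E_i$. In the profile $(Q^i,P_{-i})$, this fixes every report except those of clients $i$ and $M$. Those two reports are the same function of $Y^i|_{B_k}$ and of $Y'|_{B_k}$, respectively. These two restrictions are independent and uniform.

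Write $\tilde\ell=\tilde\ell(Q^i,P_{-i})$. By property 1, for each $x\in E_i$,
$$\mathbb E\,\tilde\ell(x,Y(x))=\mathbb E\,\frac{\tilde\ell(x,Y^i(x))+\tilde\ell(x,Y'(x))}2\ge\Pr[Y^i(x)\ne Y'(x)]\cdot\frac12=\frac14 .$$
Moreover, $P_i(x)=\nu(x)\ge M/(2N)$. The left side of (11) is therefore at least $mM/(8N)\ge M/(48K)$. We conclude that
$$\mathcal L\ge\frac1{144K}\ge\frac1{576}\min\{1,\sqrt{M\eta}\}.\qquad∎$$

### A.7 Proof of Theorem 4.4

Put $n=\lceil2r/\eta\rceil$ and $h=\ell_0-\sqrt{C/r}$. We may assume $h>0$.

Let $M'$ be the largest multiple of $n^{D-1}(n+r)$ that does not exceed $M$, and let $\rho=M'/M$. Since $n^{D-1}(n+r)\le2n^D\le M/r$, we have $\rho>1-1/r$.

Identify the public points with $N$ equal subintervals of $[0,1]$. For an interval $I$ and a label $y$, let $P_{I,y}$ be the law of $(x,y)$, where $x$ is the public point containing a uniform element of $I$. Form an $n$-ary tree of depth $D$ by repeatedly dividing $[0,\rho]$ into equal parts.

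**Step 1: choosing a depth.** Let $v_d$ be the mean of $V(P_{I,y})$ over all intervals $I$ of depth $d$ and all labels $y$. Since $\rho P_{[0,\rho],y}\le P_{[0,1],y}$, Lemma A.1 gives $v_0\le\mathcal L/\rho$. Also $v_D\ge0$. Hence some $d\in\{0,\dots,D-1\}$ satisfies
$$v_d-v_{d+1}\le\frac{\mathcal L}{\rho D}. \tag{12}$$

**Step 2: the federation.** Divide $M'$ clients into $n^d(n+r)$ groups of equal size. Give each group an independent uniform label $y\in[C]$. To each interval $I$ of depth $d$, assign:

- $n$ *narrow* groups, one with type $P_{I',y}$ for each child $I'$ of $I$;
- $r$ *broad* groups, each with type $P_{I,y}$.

Any remaining clients form one further group with type $P_{[\rho,1],1}$. Apply Lemma A.2 to this partition.

The pooled marginal is uniform. Consider the classifier that follows the narrow groups on $[0,\rho]$ and predicts $1$ elsewhere. It errs only on the mass of the broad groups and on the at most $n^{d+1}\le M$ public points that straddle an endpoint. The Bayes error is thus at most
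$$\frac r{n+r}+\frac MN<\eta,$$
so property 2 applies.

**Step 3: broad reports have high loss.** Let $\hat\phi$ be the empirical distribution of $r'\ge r$ independent uniform labels, and let $\phi_0$ be the uniform distribution. Then $\mathbb E\|\hat\phi-\phi_0\|_2^2\le1/r$. For the error,
$$\ell_0-H(\hat\phi)\le\|\hat\phi-\phi_0\|_2 .$$
For cross-entropy,
$$\ell_0-H(\hat\phi)\le\log\big(1+C\|\hat\phi-\phi_0\|_2^2\big)\le\sqrt C\,\|\hat\phi-\phi_0\|_2 .$$
In both cases $\mathbb E\,H(\hat\phi)\ge h$.

Suppose $r'\ge r$ groups of equal size report $P_{I,y_1},\dots,P_{I,y_{r'}}$, where the labels are independent, uniform and independent of all other reports. By property 1, for every $x$ and every $j$,
$$\mathbb E\,\tilde\ell(x,y_j)=\mathbb E\sum_y\hat\phi(y)\,\tilde\ell(x,y)\ge h. \tag{13}$$
In particular, every broad group has expected loss at least $h$ in the true profile.

**Step 4: narrow groups do little better.** Let a narrow group of type $P_{I',y}$ report $P_{I,y}$ instead. Then (13) applies with $r'=r+1$, so its expected loss is at least $h$. By (8), its expected loss in the true profile is at least
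$$h-\mathbb E_y\big[\langle P_{I',y},g(P_{I,y})\rangle-V(P_{I',y})\big].$$

The mean of $P_{I',y}$ over the children $I'$ of $I$ is $P_{I,y}$. By property 3, the subtracted term therefore has mean $v_d-v_{d+1}$ over all narrow groups.

The narrow and broad groups make up a fraction $\rho$ of the clients, and all losses are nonnegative. Property 2 and (12) give
$$\mathcal L\ge\rho\Big(h-\frac{\mathcal L}{\rho D}\Big).$$
Thus $\mathcal L\ge\frac D{D+1}\rho h$, which proves the theorem. ∎

### A.8 Proof of Corollary 4.5

The constant uniform teacher is strategyproof, so $\mathcal L^*\le\ell_0$. Parts (a) and (b) follow from this and Theorems 4.2 and 4.3.

For (c), note that $2r\lceil2r/\eta\rceil^D\le2r(3r)^D\eta^{-D}$. If $M\eta^D\to\infty$, then for each fixed $r$ the hypothesis of Theorem 4.4 eventually holds. Take the limit inferior and let $r\to\infty$. If $\eta$ is fixed and $M\to\infty$, this applies to every $D$, so $\mathcal L^*\to\ell_0$. ∎
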